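# A Short Proof of the Observability Theorem for Invariant Map-based Visual-inertial Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Song, Huang, Xiong and Wang state that their invariant extended Kalman filter (EKF) for localization in a perfect map has exactly four unobservable directions, independent of the state values. We give a short proof in their setting, which has no IMU biases and identity camera extrinsics. It uses no Lie group machinery and forms no block matrices. The four directions are always unobservable. No others exist if three images each see a triangle of map features from outside a critical cylindrical surface and every local feature has parallax. With a single map feature away from the map origin, the same holds for almost all linearization points once four images see all the features. Counterexamples show that some such hypothesis is needed. The method also gives the ten unobservable directions of an imperfect map along the true trajectory, under explicit conditions on the motion and the scene.

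## I. Introduction

A visual-inertial localizer can use a pre-built map by estimating the transformation between its odometry frame and the map frame. Zhang et al. [1] call this the *augmented system*. They call it *perfect* when the map is taken as exact, and *imperfect* when the map is part of the state. Their central result [1, Thm. 5] concerns a right-invariant EKF for the perfect augmented system: the null space of its observability matrix is a fixed four-dimensional space $\mathcal N$, representing yaw and translation.

This assertion consists of two inclusions. That $\mathcal N$ is unobservable follows from symmetry. That nothing else is unobservable is a rank statement, and it needs nondegeneracy conditions that the statement in [1] leaves implicit.

We obtain both inclusions from one observation. Viewed from the camera, an invariant error moves the camera along a quadratic curve and moves the map rigidly. The error is unobservable exactly when each feature slides along its line of sight. What remains is to count roots of a quadratic and to draw a circle through three points.

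The contributions, all for the bias-free model, are:

- A criterion for the null space in terms of rays, valid at arbitrary linearization points (Lemma 3).
- A short proof of [1, Thm. 5] as an equality (Theorem 5). It holds under an explicit geometric condition for non-collinear maps, and at almost all linearization points in the one-feature setting of [1].
- A proof by the same means of the ten-direction result [1, Thm. 8], along sufficiently exciting true trajectories (Theorem 6).

## II. Related Works

### A. Observability analysis and invariant filters

The analysis in [1] introduces a matrix Lie group, derives the error dynamics and measurement Jacobians, and stacks them into an observability matrix. The calculations are deferred to Appendices A, B and D of a supplement. We have not seen that supplement, so we compare only with the route described in the main text.

The shortest known arguments of this type check that the transition matrices preserve $\mathcal N$ and that the measurement Jacobians annihilate it. Brossard, Barrau and Bonnabel [2, Thm. 1] deduce both facts from symmetry, and [3] is a recent instance of the direct check. These arguments give one inclusion, a limitation of symmetry methods pointed out by Shen and Leok [4]. Our proof of that inclusion is the same idea in elementary form.

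Song, Zhao and Huang [5, Thm. 2] transfer a constant null space from the true system to the filter, but they take that null space as known. Exact ranks for visual-inertial systems without a map have been computed from Lie derivatives [6]. Apart from whatever the supplement of [1] contains, we know of no proof of the reverse inclusion for the augmented system.

### B. Known landmarks and degenerate configurations

The estimate-independent, quadratic-in-time propagation of the invariant error is due to Barrau and Bonnabel [7], who also prove observability from three known points measured in 3D. Bearings to known landmarks are treated in [8]. Neither work estimates a map transformation.

Lemma 4 is the classical *danger cylinder* criterion of photogrammetry [9], [10], which we reprove. The first step of Theorem 6 is a standard argument from bearing rigidity [11]. The degeneracy of constant acceleration is also known [12].

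## III. Preliminary and Problem Statement

### A. The perfect augmented system

As in [1, Sec. VI], we omit IMU biases and identify the camera and IMU frames. The state, expressed in the odometry frame, consists of the attitude $R$, velocity $v$, position $p$, local features $f_1,\dots,f_K$ with $K\ge1$, and the map pose $(R_G,p_G)$. Given gyroscope and accelerometer inputs $\Omega,a$ and gravity $g\neq0$ along the third axis,

$$\dot R=R\,\Omega_\times,\qquad \dot v=Ra+g,\qquad \dot p=v, \tag{1}$$

and $f_i,R_G,p_G$ are constant. The map features $F_j$ are known points in the map frame.

Images are taken at times $0=t_1<\dots<t_n$, and each observes some of the features. An observed feature has a *ray*

$$r=f_i-p\qquad\text{or}\qquad r=R_GF_j+p_G-p, \tag{2}$$

and the measurement is $h(R^\top r)$, where $h(q)=(q_1/q_3,\;q_2/q_3)$. Observed rays have nonzero depth $q_3$, so $\ker\nabla h(q)=\mathbb Rq$. We write $u\parallel r$ for $u\in\mathbb Rr$, allowing $u=0$.

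### B. Invariant error and observability matrix

Let $\delta$ denote a first-order variation of the state. The right-invariant error $\xi=(\theta,\nu,\rho,\phi_1,\dots,\phi_K,\tau,\psi)$ of [1, Eq. (11)] is defined by

$$\begin{gathered}
\delta R=\theta_\times R,\qquad \delta R_G=\psi_\times R_G,\\
\delta v=\theta\times v+\nu,\qquad \delta p=\theta\times p+\rho,\\
\delta f_i=\theta\times f_i+\phi_i,\qquad \delta p_G=\theta\times p_G+\tau .
\end{gathered}\tag{3}$$

We put $\omega=\psi-\theta$.

**Definition 1.** The *observability matrix* $M$ stacks the blocks $H_k\Phi_{k|k-1}\cdots\Phi_{2|1}$ for $k=1,\dots,n$. Here $H_k$ is the Jacobian of image $k$, and $\Phi_{k|k-1}$ is the linearized flow of (1), both in the coordinates (3). Each factor may be evaluated at its own state estimate. These *linearization points* need not lie on one trajectory.

The claim of [1, Thm. 5] is that $\ker M$ equals

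$$\mathcal N=\{(\lambda g,\,0,\,c,\,c,\dots,c,\,c,\,\lambda g):\ \lambda\in\mathbb R,\ c\in\mathbb R^3\}. \tag{4}$$

**Definition 2.** The *danger cylinder* of a triangle is the surface of points whose orthogonal projection onto its plane lies on its circumcircle. An image is *regular* if it observes three non-collinear map features whose danger cylinder does not contain the camera centre. A feature has *parallax* if two of its rays are not parallel. All rays and positions are evaluated at the linearization points.

## IV. Observability Analysis of the Augmented System

Subsections A and B contain the whole proof of the main theorem.

### A. Observability in terms of rays

**Lemma 3** (Ray criterion). *For an initial error $\xi$, let*

$$\rho(t)=\rho+t\nu+\tfrac12t^2\,g\times\theta. \tag{5}$$

*Then $\xi\in\ker M$ if and only if $Dr\parallel r$ for every observed ray $r$, where for image $k$*

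$$Dr=\begin{cases}\phi_i-\rho(t_k)&\text{for the local feature }f_i,\\[2pt] \tau-\rho(t_k)+\omega\times R_GF_j&\text{for the map feature }F_j.\end{cases} \tag{6}$$

*Proof.* For a vector $x$ in the odometry frame, define its variation as viewed from the camera:

$$Dx:=R\,\delta(R^\top x)=\delta x-\theta\times x .$$

By (3), $D$ sends $v,p,f_i,p_G$ to $\nu,\rho,\phi_i,\tau$, and

$$D(Ra)=0,\qquad Dg=g\times\theta,\qquad D(R_GF_j)=\omega\times R_GF_j .$$

Two solutions of $\dot R=R\Omega_\times$ differ by a constant left factor, so $\theta$ is constant and $D$ commutes with $d/dt$. Applying $D$ to (1) gives $\dot\nu=g\times\theta$ and $\dot\rho=\nu$, while $\phi_i,\tau,\psi$ are constant. No estimate appears in these equations, so they integrate to (5) however the linearization points jump.

Applying $D$ to (2) gives (6). The measurement varies by $\nabla h\,R^\top Dr$, which vanishes exactly when $Dr\parallel r$. ∎

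**Lemma 4** (Danger cylinder). *Let $r_1,r_2,r_3$ be non-collinear points whose danger cylinder misses the origin. If $w+\omega\times r_j\parallel r_j$ for $j=1,2,3$, then $w=\omega=0$.*

*Proof.* Rotate the axes so that $r_j=(x_j,y_j,d)$ with a common $d$. The first two components of $V_j=w+\omega\times r_j$ are then $(b_1-\omega_3y_j,\ b_2+\omega_3x_j)$, with $b_1,b_2$ independent of $j$. The third component of $r_j\times V_j=0$ reads

$$\omega_3(x_j^2+y_j^2)+b_2x_j-b_1y_j=0 .$$

If some coefficient were nonzero, the three points $(x_j,y_j)$ would lie on a line or on a circle through $(0,0)$. Both are excluded, so the first two components of each $V_j$ vanish. Since $V_j\parallel r_j$ and $(x_j,y_j)\neq(0,0)$, we get $V_j=0$. By subtraction, $\omega$ is parallel to two sides of the triangle. Hence $\omega=0$, and then $w=0$. ∎

### B. Observability of the perfect augmented system with invariant EKF

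**Theorem 5** (Observability of the perfect augmented system). *Fix the image times, the map, and the features observed in each image.*

*(a) At all linearization points, $\mathcal N\subseteq\ker M$.*

*(b) If three images are regular, then $\ker M=\mathcal N$ if and only if every local feature has parallax.*

*(c) If four images each observe all local features and a common map feature $F\ne0$, then $\ker M=\mathcal N$ for all tuples of linearization points outside a closed set of measure zero.*

Part (c) covers the setting of [1], with one local feature and one map feature.

*Proof.* By (4) and (5),

$$\xi\in\mathcal N\iff \omega=0\ \text{ and }\ \rho(t)\equiv\tau=\phi_1=\dots=\phi_K. \tag{7}$$

**(a)** Under (7), every $Dr$ in (6) is zero.

**(b)** Let $\xi\in\ker M$. In image $k$, the map rays satisfy $Dr=w+\omega\times r$ with $w=\tau-\rho(t_k)+\omega\times(p-p_G)$. If the image is regular, Lemma 4 gives $\omega=0$ and $\rho(t_k)=\tau$. A quadratic with three roots is zero, so $\rho(t)\equiv\tau$.

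Now $\phi_i-\tau$ is parallel to every ray of $f_i$. Parallax forces $\phi_i=\tau$, which gives (7). Conversely, suppose all rays of $f_i$ are parallel to some $e\neq0$. Then the error with $\phi_i=e$ and all other components zero lies in $\ker M\setminus\mathcal N$.

**(c)** The equations $r\times Dr=0$ are linear in $\xi$. Their coefficients are real-analytic on the connected manifold $(SO(3)^2\times\mathbb R^{9+3K})^n$ of linearization points. By (a), their solution space is $\mathcal N$ exactly when some minor of order $\dim\xi-4$ is nonzero. On a connected analytic manifold, a real-analytic function that is not identically zero vanishes only on a closed set of measure zero ([13], applied in charts). One example therefore suffices.

In the four images, take $p=p_G=0$ and let $f_i=R_GF$ equal, in turn,

$$|F|e_1,\qquad |F|e_2,\qquad |F|e_3,\qquad |F|e_3,$$

where $e_1,e_2,e_3$ are the coordinate vectors. Let $\xi$ solve the equations, and put $u(t)=\phi_i-\rho(t)$.

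The quadratics $u_1$ and $u_2$ each have three roots. The component $u_3$ has two roots, and its degree is at most one because $g\times\theta$ is horizontal. Hence $\rho(t)\equiv\phi_i$ for every $i$.

The map rays now satisfy $(\tau-\rho)+\omega\times r\parallel r$ for $r=|F|e_1,|F|e_2,|F|e_3$. These points form an equilateral triangle, and the origin projects to its centre. Lemma 4 gives $\omega=0$ and $\tau=\rho$, so (7) holds. ∎

### C. Observability of the imperfect augmented system with invariant EKF

Following [1], add the map features and keyframe poses to the state as constants. Feature $F_j$ has the additive error $\epsilon_j=\delta F_j$. A keyframe $(Q,c)$ has errors $(\alpha,\beta)$ defined by $\delta Q=\alpha_\times Q$ and $\delta c=\alpha\times c+\beta$. It measures $h(Q^\top(F_j-c))$ for the map features it observes. Let $M^*$ be the resulting observability matrix.

**Theorem 6** (Ideal observability of the imperfect augmented system). *Linearize along a true trajectory, with camera centres $p_k=p(t_k)$. Assume:*

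1. *Two distinct points $x_1,x_2$, each a local or map feature, are observed in every image. No $p_k$ lies on their line, and the $p_k$ do not all lie in one plane containing it.*
2. *There are no vectors $A,B,C$ with $C\perp g$ and $p_k=A+Bt_k+Ct_k^2$ for all $k$.*
3. *Every local and map feature has parallax in the moving camera, and every keyframe is regular.*

*Then $\ker M^*$ is the ten-dimensional space of [1, Thm. 8]. Its free parameters are $\theta\parallel g$ and $\rho,\tau,\psi\in\mathbb R^3$, and*

$$\nu=0,\quad \phi_i=\rho,\quad \epsilon_j=\beta_*+\alpha_*\times F_j,\quad (\alpha,\beta)=(\alpha_*,\beta_*)\ \text{for every keyframe}, \tag{8}$$

*where $\alpha_*=-R_G^\top\omega$ and $\beta_*=R_G^\top(\rho-\tau)$.*

*Proof.* In the calculation of Lemma 3, a map point $x=R_GF_j+p_G$ now has the constant error $Dx=\tau+\omega\times R_GF_j+R_G\epsilon_j$. So every feature $x$ observed in image $k$ imposes $Dx-\rho(t_k)\parallel x-p_k$. The same calculation in a keyframe gives $\epsilon_j-\beta-\alpha\times F_j\parallel F_j-c$. Under (8), all these left-hand sides vanish.

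Conversely, for an error in $\ker M^*$ write

$$Dx_1-\rho(t_k)=\lambda_k(x_1-p_k),\qquad Dx_2-\rho(t_k)=\mu_k(x_2-p_k).$$

The difference $Dx_1-Dx_2$ lies in every plane $\operatorname{span}(x_1-p_k,\,x_2-p_k)$. By assumption 1, it equals $s(x_1-x_2)$ for some $s$, and linear independence gives $\lambda_k=\mu_k=s$.

If $s\ne0$, then $p_k=x_1+(\rho(t_k)-Dx_1)/s$, contradicting assumption 2. So $s=0$. Assumption 2 also forces $n\ge3$, hence $\rho(t)$ is constant, that is, $\nu=0$ and $\theta\parallel g$.

Parallax now gives $Dx=\rho$ for every feature, which yields the formulas for $\phi_i$ and $\epsilon_j$. Each keyframe condition becomes $(\beta_*-\beta)+(\alpha_*-\alpha)\times F_j\parallel F_j-c$. Lemma 4, with the origin at $c$, gives $(\alpha,\beta)=(\alpha_*,\beta_*)$. ∎

### D. Intuitive explanations of observability

In Theorem 5(b), a regular image fixes the camera relative to the map, to first order. Three such images fix the quadratic (5), and with it the velocity and tilt. Two rays then fix each local feature. Only yaw and translation of the odometry frame remain.

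If the true trajectory and the estimates both have three regular images and parallax, both null spaces equal $\mathcal N$. This is the sense in which the filter maintains the correct observability.

Regularity can hold regardless of the estimates. Suppose an image observes four coplanar map features that are not concyclic and have no three collinear. Any two of the four circumcircles meet only at two of the features, and each feature is missed by the circle through the other three. The four danger cylinders thus have no common point, so the image is regular at every linearization point.

## V. Discussion

**The equality needs hypotheses.** Read with no conditions, [1, Thm. 5] is false, and the statement above is qualified accordingly.

- With one feature of each kind, three images give 12 rows and 18 columns, so $\dim\ker M\ge6$. The number four in (c) is therefore optimal.
- If the only map feature is $F=0$, then $\psi$ does not occur in (6) and is unobservable.
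- Suppose the map features are collinear and $R_G$ has the same value at all linearization points, as it does along the true trajectory. Take $\psi\neq0$ along their line in the odometry frame, $\tau=-\psi\times R_GF_1$, and all other components zero. Then (6) vanishes, although $\xi\notin\mathcal N$. With a single map feature, $\psi$ is arbitrary and $\dim\ker M\geq7$.

The last example shows that the true system can have exactly four unobservable directions only if the map is non-collinear, which is the case addressed by (b). With one map feature, the equality in (c) arises because the estimate of $R_G$ changes. The filter's null space is then smaller than the true one.

**Scope.** The measure in (c) is on tuples of linearization points, and we make no claim about the distribution of estimates from a running filter. Part (b) needs no genericity assumption. We do not treat biases, online calibration, or the statements of [1] about the standard EKF and about changing estimates with an imperfect map.

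## VI. Conclusion

For the bias-free augmented system, one operator replaces the group, transition-matrix and Jacobian calculations. It shows at once that the four directions of [1] are unobservable at all linearization points. Under the conditions of Theorem 5, root counting and the circumcircle of a triangle show that there are no others.
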